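# One least squares problem for regression adjustment in covariate-adaptive experiments with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Ma and Liu studied eighteen estimators of the average treatment effect under covariate-adaptive randomization, formed from three ways of handling missing covariates and six regressions. We give a short, self-contained proof of their results on asymptotic normality, variance estimation and efficiency. After a change of variables, all eighteen estimators come from the same form of ordinary least squares problem. Its population loss splits into two orthogonal terms, and this one identity yields the limit of the fit, the asymptotic variance and every efficiency comparison. One clause of their results is false as stated: the variance estimator for the stratum-specific Fisher regression omits the variation of the treatment effect between strata. We give a counterexample and a consistent replacement, and prove all other clauses under the original hypotheses.

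**Keywords:** covariate-adaptive randomization, Horvitz–Thompson transformation, least squares, missing covariates, tyranny-of-the-minority.

## 1 Introduction

Clinical trials often assign treatment by stratified permuted blocks [1] or by minimization [2]. These schemes improve balance but make the assignments dependent, so standard regression asymptotics do not apply directly. Bugni, Canay and Shaikh [3,4] developed model-free inference for such designs, and later work extended it to adjustment for further baseline covariates [5–10].

Baseline covariates are frequently incomplete. Zhao and Ding [11] and Song, Hughes and Ye [12] analyzed simple remedies, including single imputation and missingness indicators. Fu, Ma and Liu [13] brought these remedies to covariate-adaptive randomization. They combined them with Fisher's additive regression, Lin's interacted regression [14] and the tyranny-of-the-minority (ToM) regression [14,15], each in a stratum-common and a stratum-specific version.

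The proof in [13] proceeds one regression at a time. It imports closed forms for the estimators from [5,15] and limit theorems from [3,5]. Three lemmas then control the imputation error, and a partitioned matrix inverse gives the variance comparisons. For complete covariates, the most direct argument we know is that of Ye, Yi and Shao [6], also used in [7]. It starts from post-stratified means, combines a conditional central limit theorem with an unconditional one, and identifies the slopes and compares the variances by separate calculations. The general theory of Bannick et al. [10] offers another route, through empirical processes, but the limit of each working regression must still be identified.

We treat all eighteen estimators at once. Multiplying each observation by its signed inverse assignment probability puts the six regressions into a single form, with two blocks of regressors that are orthogonal in the population. No closed form for an estimated slope is then needed. Imputation enters only through continuity, and the efficiency comparisons say that the distance to a subspace decreases as the subspace grows. The design is handled by one product of characteristic functions. We use no result from the literature on randomized experiments.

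The ingredients have precedents.

- The regression of a Horvitz–Thompson transformed outcome on two such blocks appears in Chernozhukov et al. [16], who use it to study effect heterogeneity.
- Variance minimization by weighted least squares is due to Rubin and van der Laan [17]. Lin [14] related this weighting to ToM regression.
- The augmented form of adjusted estimators is standard [18], and the weighted potential outcome $Y^*$ below is used, for example, in [19]. A different unified treatment of linear adjustments is given in [20].
- The view of imputation as a restricted missingness-indicator model comes from [11,12].
- Our limit lemma uses the conditioning idea of [6,7], and its hypothesis corresponds to the universal applicability condition of [10].

Our contribution is the exact reduction of all the estimators in [13] to this one regression, and the short proof that results.

The proof covers Propositions 1–2 and Theorems 1–2 of [13], with one necessary correction. The variance claim in their Theorem 2(i) holds if and only if all strata have the same average treatment effect. Here and below, we refer to the arXiv version of [13].

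Section 2 sets out the framework and Section 3 describes the handling of missing values. Section 4 defines the estimators and states the results, and Section 5 concludes. The Supplementary Material, which follows the references, contains the complete proofs.

## 2 Framework and notation

Unit $i=1,\dots,n$ has potential outcomes $Y_i(1),Y_i(0)$, covariates $X_i\in\mathbb R^p$, a stratum $B_i\in\{1,\dots,K\}$ and potential missingness indicators $M_i(1),M_i(0)\in\{0,1\}^p$. Collect these in $W_i$. The treatment is $A_i\in\{0,1\}$, the observed outcome is $Y_i=Y_i(A_i)$, and $X_{ij}$ is missing when $M_{ij}(A_i)=1$. The numbers $p$ and $K$ are fixed, and every stratum has positive probability. The target is $\tau=E\{Y_i(1)-Y_i(0)\}$.

Let $n_{[k]}$ be the size of stratum $k$ and put $p_{n[k]}=n_{[k]}/n$. The $n_{[k]a}$ units with $B_i=k$ and $A_i=a$ form *cell* $(k,a)$. For a target treated proportion $\pi\in(0,1)$, the imbalance is $D_{n[k]}=n_{[k]1}-\pi n_{[k]}$. A superscript $(n)$ denotes the whole sample.

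**Assumption 1.** The $W_i$ are i.i.d., and $X_i$, $Y_i(1)$, $Y_i(0)$ have finite second moments.

**Assumption 2.** $W^{(n)}$ and $A^{(n)}$ are independent given $B^{(n)}$.

**Assumption 3.** $D_{n[k]}=O_p(\sqrt n)$ for each $k$.

**Assumption 4.** $M_i(1)=M_i(0)=M_i$.

These are the assumptions of [13], except that we do not require the outcomes or residuals to be nondegenerate. We read $N(0,0)$ as the point mass at zero.

**Notation.** Variables without a unit subscript refer to a *reference pair* $(A,W)$, where $W$ has the law of $W_1$ and $A\sim\text{Bernoulli}(\pi)$ is independent of $W$. Thus $Ef$ is an expectation under simple randomization, while $P_nf=n^{-1}\sum_if(A_i,W_i)$ is an average over the actual experiment. For a function $R$ of $W$, let $\tilde R=R-E(R\mid B)$. Define

$$
\omega=\frac A\pi-\frac{1-A}{1-\pi},\qquad \kappa=\frac1{\pi(1-\pi)},\qquad \Delta=Y(1)-Y(0),\qquad Y^*=(1-\pi)Y(1)+\pi Y(0).
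$$

Checking the two values of $A$ gives

$$
\omega=\kappa(A-\pi),\qquad A=(1-\pi)+1/\omega,\qquad \omega Y=\Delta+\omega Y^*. \tag{1}
$$

Since $E\omega=0$ and $E\omega^2=\kappa$, any square-integrable functions $u,v$ of $W$ satisfy

$$
E(u+\omega v)^2=Eu^2+\kappa Ev^2. \tag{2}
$$

For transformed potential outcomes $r(1),r(0)$, the variance components of [13] are

$$
\varsigma_r^2(\pi)=\frac{E\tilde r(1)^2}{\pi}+\frac{E\tilde r(0)^2}{1-\pi},\qquad
\varsigma_{Hr}^2=\operatorname{var}\big[E\{r(1)-r(0)\mid B\}\big].
$$

Let $\bar r_{[k]a}$ and $s^2_{[k]a}$ be the mean and variance, with divisor $n_{[k]a}$, of the observed $r_i$ in cell $(k,a)$. Let $\bar r_a$ be their mean in arm $a$. The sample components are

$$
\hat\varsigma_r^2(\pi)=\sum_kp_{n[k]}\Big(\frac{s^2_{[k]1}}\pi+\frac{s^2_{[k]0}}{1-\pi}\Big),\qquad
\hat\varsigma_{Hr}^2=\sum_kp_{n[k]}\big\{(\bar r_{[k]1}-\bar r_{[k]0})-(\bar r_1-\bar r_0)\big\}^2 .
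$$

## 3 Missingness processing

For $c\in\mathbb R^p$, let $X(c)$ have coordinates $(1-M_j)X_j+M_jc_j$. The analyst imputes a possibly random vector $\hat c$, and we assume throughout that $\hat c\xrightarrow{P}c$. Each method $\dagger\in\{\mathrm{ccov},\mathrm{imp},\mathrm{mim}\}$ supplies a covariate vector $U(c)=U_\dagger(c)$.

- Complete covariate analysis (CCOV) keeps the coordinates of $X$ that are never missing.
- Single imputation (IMP) uses $X(c)$.
- The missingness indicator method (MIM) appends $M$ to $X(c)$, dropping indicators that vanish identically or are redundant given the other indicators.

In practice the retained columns are chosen from the sample. With probability tending to one, every value of $(B,M)$ of positive probability is observed, and then the sample and population choices agree. We may therefore treat the choice as fixed.

As in [13], we impose a *rank condition*. For stratum-common regressions, $E\{\tilde U(c)\tilde U(c)^\top\}$ is positive definite. For stratum-specific regressions, each $\operatorname{var}\{U(c)\mid B=k\}$ is positive definite.

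Two features of these methods matter. First, $U_{\rm ccov}$ is a subvector of $U_{\rm imp}(c)$, which is a subvector of $U_{\rm mim}(c)$. Second, $X_j(c)=X_j(0)+c_jM_j$. To use the latter, let $S=(I_{B=1},\dots,I_{B=K})^\top$ and

$$
V=S\otimes\big(1,\,X(0)^\top,\,M^\top\big)^\top .
$$

The vector $V$ is square-integrable and does not involve $c$. Every coordinate of $S$, $U(c)$ and $S\otimes U(c)$ is a linear combination of the coordinates of $V$, with coefficients continuous in $c$.

## 4 Regression adjustment

### 4.1 Stratum-common regression

Write $U_i=U_i(\hat c)$, with sample mean $\bar U$. *Fisher's regression* is the ordinary least squares (OLS) fit

$$
Y_i\sim\alpha+A_i\tau+\sum_{k<K}\alpha_kI_{B_i=k}+U_i^\top\beta .
$$

Following [13], we consider it only for $\pi=1/2$. *ToM regression* adds the regressors $A_i(I_{B_i=k}-p_{n[k]})$, $k<K$, and uses the weights $\omega_i^2$. *Lin's regression* adds these regressors together with $A_i(U_i-\bar U)$, and is unweighted. In each case $\hat\tau$ is the coefficient of $A_i$.

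Let $\hat\beta(a)$ be the fitted slope on $U_i$ in arm $a$. The two slopes coincide except in Lin's regression. Put $\hat\beta_{[k]}=(1-\pi)\hat\beta(1)+\pi\hat\beta(0)$ for every $k$. The population counterpart, with $U=U(c)$, is

$$
\beta_{[k]}=\{E(\tilde U\tilde U^\top)\}^{-1}E(\tilde U\tilde Y^*).
$$

Define

$$
r(a)=Y(a)-U(c)^\top\beta_{[B]},\qquad \hat r_i=Y_i-U_i(\hat c)^\top\hat\beta_{[B_i]},\qquad \sigma^2=\varsigma^2_r(\pi)+\varsigma^2_{Hr}. \tag{3}
$$

We write $\sigma^2_\dagger$ for this variance under method $\dagger$, and $\sigma_0^2=\varsigma^2_Y(\pi)+\varsigma^2_{HY}$ for its value without covariates. The latter is denoted $\sigma^2_{\rm F}=\sigma^2_{\rm L}$ in [13].

For Lin's and ToM regression, the variance estimator is $\hat\sigma^2=\hat\varsigma^2_{\hat r}(\pi)+\hat\varsigma^2_{H\hat r}$. For Fisher's regression, $\hat\sigma^2$ is $n$ times the usual OLS variance estimator of $\hat\tau$.

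### 4.2 Stratum-specific regression

Each of the three regressions can instead be run on each stratum separately, as if $K=1$. This gives $\hat\tau_{[k]}$ and $\hat\beta_{[k]}$, and the estimator is $\hat\tau=\sum_kp_{n[k]}\hat\tau_{[k]}$. The population slopes become

$$
\beta_{[k]}=\operatorname{var}(U\mid B=k)^{-1}\operatorname{cov}(U,Y^*\mid B=k).
$$

With these slopes, (3) defines $r$, $\hat r$ and $\sigma^2=\sigma^2_{\dagger,\rm ss}$. Lin's and ToM regression use the same plug-in formula for $\hat\sigma^2$ as before. For Fisher's regression, [13] takes $\hat\sigma^2=\sum_kp_{n[k]}\hat\sigma^2_{[k]}$, where $\hat\sigma^2_{[k]}$ is the OLS variance estimator of $\hat\tau_{[k]}$, which we scale by $n_{[k]}$.

### 4.3 A common least squares problem

Associate with each regression a vector $G(c)$ of main effects and a vector $J(c)$ of terms that multiply the treatment.

| Version | $G(c)$ | $J$, Fisher | $J$, ToM | $J$, Lin |
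|---|---|---|---|---|
| Stratum-common | $(S,\;U(c))$ | $1$ | $S$ | $G(c)$ |
| Stratum-specific | $(S,\;S\otimes U(c))$ | $S$ | $S$ | $G(c)$ |

In every case $1\in\operatorname{span}J\subseteq\operatorname{span}G$. Consider the OLS fit

$$
\omega_iY_i\sim\omega_iG_i(\hat c)^\top\gamma+J_i(\hat c)^\top\delta, \tag{4}
$$

and put $\hat g=G(\hat c)^\top\hat\gamma$ and $\hat h=J(\hat c)^\top\hat\delta$.

**Proposition 1.** *Take any of the six regressions, with $\pi=1/2$ for Fisher's, and suppose that (4) has full rank. Then the fitted values of that regression are $\hat g_i+\hat h_i/\omega_i$, the vector $\hat\beta_{[k]}$ is the coefficient of $U$ in $\hat g$ on stratum $k$, and*

$$
\hat\tau=P_n\hat h=P_n\{\Delta+\omega(Y^*-\hat g)\}. \tag{5}
$$

Proposition 1 is an exact algebraic identity. It shows that the regressions differ only in the choice of $G$ and $J$, and the next result shows that $J$ does not affect the limit law.

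**Theorem 1.** *Suppose that Assumptions 1–4 and the rank condition hold, and that $\hat c\xrightarrow{P}c$. Let $\hat\tau$ be any of the eighteen estimators, with $\pi=1/2$ for Fisher's regression, and let $\sigma^2$ be its variance in (3).*

*(i) $\sqrt n(\hat\tau-\tau)\xrightarrow{d}N(0,\sigma^2)$.*

*(ii) The variance satisfies*

$$
\sigma^2=\operatorname{var}(\Delta)+\kappa\min_\gamma E\{Y^*-G(c)^\top\gamma\}^2. \tag{6}
$$

*Consequently,*

$$
\sigma^2_{\rm mim}\le\sigma^2_{\rm imp}\le\sigma^2_{\rm ccov}\le\sigma_0^2,\qquad
\sigma^2_{\rm mim,ss}\le\sigma^2_{\rm imp,ss}\le\sigma^2_{\rm ccov,ss}\le\sigma_0^2,\qquad
\sigma^2_{\dagger,\rm ss}\le\sigma^2_\dagger .
$$

*(iii) For every regression other than the stratum-specific Fisher regression, $\hat\sigma^2\xrightarrow{P}\sigma^2$.*

*(iv) For the stratum-specific Fisher regression,*

$$
\hat\sigma^2\xrightarrow{P}\sigma^2-\operatorname{var}\{E(\Delta\mid B)\},\qquad
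\hat\sigma^2+\sum_kp_{n[k]}(\hat\tau_{[k]}-\hat\tau)^2\xrightarrow{P}\sigma^2 .
$$

Parts (i)–(iii) contain Propositions 1–2 and Theorems 1–2 of [13], apart from the claim that $\hat\sigma^2\xrightarrow{P}\sigma^2$ for the stratum-specific Fisher regression. Part (iv) replaces that claim. The same missing term is known to invalidate the usual standard errors in the saturated regression without covariates [4]. The following example shows that the failure does not depend on how $\hat\sigma^2_{[k]}$ is scaled.

**Example 1.** Use simple randomization with $\pi=1/2$, two equally likely strata and $\hat c=0$. Let $B$, $X\sim N(0,I_2)$, $M_2\sim\text{Bernoulli}(1/2)$ and $Y(0)\sim N(0,1)$ be independent. Set $M_1=0$ and $Y(1)=Y(0)+t(-1)^B$. All hypotheses of [13] hold, the population slopes vanish, and $\sigma^2_{\dagger,\rm ss}=4+t^2$.

Within a stratum, changing $t$ adds a multiple of $A_i$ to $Y_i$. This changes neither the design matrix nor the residuals. Hence no $\hat\sigma^2_{[k]}$ depends on $t$, and $\hat\sigma^2$ cannot be consistent for all $t$. By Theorem 1(iv) its limit is $4$. For $t=2$, the nominal 95% interval has limiting coverage of about 83%.

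**Remark 1.** The supplement of [13] notes that Lin's and ToM regression need only $D_{n[k]}=o_p(n)$. This weaker condition suffices in Theorem 1 for every regression except the stratum-common Fisher regression; see Section A.4.

**Remark 2.** Under MIM, the spans of $G(c)$ and $J(c)$ do not depend on $c$. By (5), neither does $\hat\tau$. This is Proposition 3 of [13].

## 5 Discussions

Formula (6) explains why the three regression types are asymptotically equivalent. Each estimates the projection of $Y^*$ on the main effects. The interactions estimate a projection of $\Delta$, and by (2) the two tasks separate in the limit. The missingness method affects the asymptotic variance only through the span of $G(c)$.

The reduction also shows where the hypotheses enter. Fisher's regression needs equal allocation because only then are the weights $\omega^2$ constant. The rate in Assumption 3 is used once, to bound one remainder term. Finally, an OLS variance estimator sees only the part of $\Delta$ that $J$ leaves unexplained. It is therefore correct for Fisher's regression with $J=1$, and it loses the between-strata term when $J=S$. We recommend adding the correction in Theorem 1(iv) whenever the stratum-specific Fisher regression is used.

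# Supplementary Material

## A Proofs

### A.1 A useful lemma

**Lemma 1.** *Suppose that Assumptions 1–2 hold and $D_{n[k]}=o_p(n)$ for each $k$. Let $f$ be a real function of $(A,W)$.*

*(a) If $E|f|<\infty$, then $P_nf\xrightarrow{P}Ef$.*

*(b) If $Ef^2<\infty$ and $E(f\mid A,B)$ is a function of $B$ alone, then $\sqrt n(P_nf-Ef)\xrightarrow{d}N(0,\operatorname{var}f)$.*

*Proof.* Write $f=\mu+u$ with $\mu=E(f\mid A,B)$, and let $\phi_{ka}$ be the characteristic function of $u$ given $(B,A)=(k,a)$. By Assumptions 1–2, given $(A^{(n)},B^{(n)})$ the $W_i$ are independent, and $W_i$ has the law of $W$ given $B=B_i$. Hence

$$
\Pi_n(s):=E\big\{e^{\mathrm isnP_nu}\mid A^{(n)},B^{(n)}\big\}=\prod_{k,a}\phi_{ka}(s)^{n_{[k]a}} .
$$

The $B_i$ are i.i.d. and $D_{n[k]}=o_p(n)$, so $n_{[k]a}/n\xrightarrow{P}P(B=k,A=a)$. Fix $t\in\mathbb R$.

(a) Since $u$ has mean zero in each cell, $n\log\phi_{ka}(t/n)\to0$, and so $\Pi_n(t/n)\xrightarrow{P}1$. As $|\Pi_n|\le1$, it follows that $Ee^{\mathrm itP_nu}\to1$. Thus $P_nu\xrightarrow{P}0$. Convergence of the cell proportions gives $P_n\mu\xrightarrow{P}Ef$.

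(b) Now $n\log\phi_{ka}(t/\sqrt n)\to-\tfrac12t^2E(u^2\mid B=k,A=a)$. Thus $\Pi_n(t/\sqrt n)\to e^{-t^2Eu^2/2}$ in probability, and in $L^1$ by boundedness. Since $\mu$ depends only on $B$, the i.i.d. central limit theorem applies to $Z_n=\sqrt n(P_n\mu-Ef)$, which is a function of $B^{(n)}$. Therefore

$$
Ee^{\mathrm it\sqrt n(P_nf-Ef)}=E\big\{e^{\mathrm itZ_n}\Pi_n(t/\sqrt n)\big\}\longrightarrow e^{-t^2(\operatorname{var}\mu+Eu^2)/2}=e^{-t^2\operatorname{var}(f)/2}.
$$

Lévy's continuity theorem completes the proof. ∎

An average over a cell, an arm or a stratum is a ratio $P_n(If)/P_nI$ for an indicator $I$. By (a), it converges to the corresponding conditional expectation.

### A.2 Proof of Proposition 1

Each regression fits the functions $m_0+Ah$ with $m_0\in\operatorname{span}G(\hat c)$ and $h\in\operatorname{span}J(\hat c)$. In the stratum-specific case, the $K$ separate fits form one fit because they share no parameters.

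Each regression may also be given the weights $\omega^2$. ToM regression has them by definition. For Fisher's regression they all equal $4$. Lin's regression fits the two arms separately, and $\omega^2$ is constant within an arm.

Put $g=m_0+(1-\pi)h$. Since $\operatorname{span}J\subseteq\operatorname{span}G$, passing from $(m_0,h)$ to $(g,h)$ is an invertible change of parameters. By (1), $m_0+Ah=g+h/\omega$, so

$$
\omega^2(Y-m_0-Ah)^2=(\omega Y-\omega g-h)^2 .
$$

The regression is therefore (4). With $m_1=m_0+h$ we have $g=(1-\pi)m_1+\pi m_0$, which gives the claim about $\hat\beta_{[k]}$.

The terms that interact with $A_i$ in the original regressions are centered. So $\hat h$ has sample mean $\hat\tau$ in the stratum-common case, and mean $\hat\tau_{[k]}$ on stratum $k$ in the stratum-specific case. Either way, $\hat\tau=P_n\hat h$. Finally, $1\in\operatorname{span}J$, so the residuals of (4) average to zero. Thus $P_n\hat h=P_n(\omega Y-\omega\hat g)$, and (1) gives (5). ∎

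### A.3 Proof of Theorem 1

Write $G=G(c)$, $J=J(c)$ and $U=U(c)$. Let $g$ be the $L^2$ projection of $Y^*$ on $\operatorname{span}G$, and put $\varepsilon=Y^*-g$. Because $G$ contains $S$, this projection can be computed by centering within strata and then regressing on the centered covariates. Hence $g$ has slope $\beta_{[k]}$ on stratum $k$, and

$$
\varepsilon=\tilde Y^*-\tilde U^\top\beta_{[B]},\qquad E(\varepsilon\mid B)=0. \tag{7}
$$

**Limit of the fit.** By Section 3, the sample second moments of the response and regressors in (4) are continuous functions of $\hat c$ and the sample second moments of $(\omega Y,\omega V,V)$. By Lemma 1(a), they converge in probability to their population values at $c$. By (1) and (2), the population loss is

$$
E(\omega Y-\omega G^\top\gamma-J^\top\delta)^2=E(\Delta-J^\top\delta)^2+\kappa E(Y^*-G^\top\gamma)^2. \tag{8}
$$

Its Gram matrix $\operatorname{diag}\{\kappa E(GG^\top),E(JJ^\top)\}$ is nonsingular by the rank condition. So (4) has full rank with probability tending to one. By continuity, $(\hat\gamma,\hat\delta)$ converges in probability to the minimizer of (8), and the mean squared residual converges to the minimum. The minimizing $\gamma$ is the coefficient vector of $g$. Therefore

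$$
\hat\beta_{[k]}\xrightarrow{P}\beta_{[k]},\qquad \hat g-g=\hat d^\top V\ \text{ for some }\ \hat d=o_p(1).
$$

**(i) Asymptotic normality.** By (5),

$$
\hat\tau=P_n(\Delta+\omega\varepsilon)-\hat d^\top P_n(\omega V),
$$

and by (1),

$$
P_n(\omega V)=P_n(\omega\tilde V)+\kappa\sum_kE(V\mid B=k)\frac{D_{n[k]}}n. \tag{9}
$$

Since $E(\omega\tilde V\mid A,B)=0$, the first term in (9) is $O_p(n^{-1/2})$ by Lemma 1(b). So is the second, by Assumption 3. Hence

$$
\hat\tau=P_n(\Delta+\omega\varepsilon)+o_p(n^{-1/2}).
$$

By (7), $E(\Delta+\omega\varepsilon\mid A,B)=E(\Delta\mid B)$. Lemma 1(b) and (2) now give

$$
\sqrt n(\hat\tau-\tau)\xrightarrow{d}N\big(0,\ \operatorname{var}(\Delta)+\kappa E\varepsilon^2\big).
$$

The next step identifies this variance with $\sigma^2$.

**(ii) Variance comparison.** By (7), $\tilde r(1)=\varepsilon+\pi\tilde\Delta$ and $\tilde r(0)=\varepsilon-(1-\pi)\tilde\Delta$. The cross terms cancel in $\varsigma^2_r(\pi)$, and $r(1)-r(0)=\Delta$. Thus

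$$
\varsigma_r^2(\pi)=E\tilde\Delta^2+\kappa E\varepsilon^2,\qquad \varsigma^2_{Hr}=\operatorname{var}\{E(\Delta\mid B)\}.
$$

Their sum is $\operatorname{var}(\Delta)+\kappa E\varepsilon^2$, which proves (6) and completes (i). The same calculation with $G=S$ gives (6) for $\sigma_0^2$.

The span of $G$ grows as we pass from no covariates to CCOV, IMP and MIM. It also grows from the stratum-common to the stratum-specific version. A minimum over a larger space is no larger, so all the inequalities follow.

**(iii) Variance estimation.** The cell means, cell variances and arm means of $\hat r_i$ are continuous functions of $\hat c$, the $\hat\beta_{[k]}$, and the first two sample moments of $(Y,V)$ over cells and arms. By Lemma 1(a), they converge respectively to $E\{r(a)\mid B=k\}$, $\operatorname{var}\{r(a)\mid B=k\}$ and $Er(a)$. Together with $p_{n[k]}\xrightarrow{P}P(B=k)$, this proves consistency of the plug-in estimators.

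For the stratum-common Fisher regression, $J=1$ and $\hat\delta=\hat\tau$. Passing to (4) multiplies each row by $\pm2$ and reparametrizes the nuisance coefficients. Neither operation changes the OLS variance estimator of $\hat\tau$. Hence, up to a degrees-of-freedom factor tending to one, $\hat\sigma^2$ is the product of two quantities:

- the mean squared residual of (4), which converges to the minimum of (8), namely $\operatorname{var}(\Delta)+\kappa E\varepsilon^2=\sigma^2$;
- the last diagonal entry of the inverse sample Gram matrix, which converges to $1$ because the limiting Gram matrix is $\operatorname{diag}\{\kappa E(GG^\top),1\}$.

Thus $\hat\sigma^2\xrightarrow{P}\sigma^2$.

**(iv) Stratum-specific Fisher regression.** Apply the preceding argument with all averages taken over stratum $k$. It gives

$$
\hat\sigma^2_{[k]}\xrightarrow{P}\operatorname{var}(\Delta\mid B=k)+\kappa E(\varepsilon^2\mid B=k).
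$$

Averaging over strata,

$$
\hat\sigma^2\xrightarrow{P}E\tilde\Delta^2+\kappa E\varepsilon^2=\sigma^2-\operatorname{var}\{E(\Delta\mid B)\}.
$$

Here $J=S$, so (8) gives $\hat\tau_{[k]}=\hat\delta_k\xrightarrow{P}E(\Delta\mid B=k)$. It follows that $\sum_kp_{n[k]}(\hat\tau_{[k]}-\hat\tau)^2\xrightarrow{P}\operatorname{var}\{E(\Delta\mid B)\}$. ∎

### A.4 Proof of Remark 1

The rate in Assumption 3 was used only for the second term in (9). If $D_{n[k]}=o_p(n)$, it therefore suffices to show that $\hat d^\top E(V\mid B=k)=O_p(n^{-1/2})$ for each $k$.

Write the fitted function in arm $a$ as $\hat m_a=\hat\theta_a^\top V$, where $\hat\theta_a=O_p(1)$ by convergence of the fit. The five regressions in question contain every cell indicator in their span, and their weights are constant on cells. So the cell means satisfy $\hat\theta_a^\top\bar V_{[k]a}=\bar Y_{[k]a}$.

Apply Lemma 1(b) to the cell indicator times $\tilde V$, and to the cell indicator times $\tilde Y(a)$. It shows that $\bar V_{[k]a}$ and $\bar Y_{[k]a}$ are within $O_p(n^{-1/2})$ of their stratum expectations. Thus

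$$
\hat\theta_a^\top E(V\mid B=k)=E\{Y(a)\mid B=k\}+O_p(n^{-1/2}),\qquad a=0,1.
$$

Combine the cases $a=1$ and $a=0$ with weights $1-\pi$ and $\pi$. Since $\hat g=(1-\pi)\hat m_1+\pi\hat m_0$ and $E(g\mid B)=E(Y^*\mid B)$, this gives $\hat d^\top E(V\mid B=k)=O_p(n^{-1/2})$. ∎
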